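# Every compact connected manifold of dimension at least three is homeomorphic to a turnpike

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which compact sets can be turnpikes of autonomous variational problems. We prove that every locally connected continuum of finite dimension $m$ with the disjoint arcs property has a homeomorphic copy in $R^{2m+1}$ which is the turnpike of an integrand with the strong turnpike property. This covers all compact connected manifolds of dimension at least three. The integrand can be taken $C^\infty$ and strictly convex in the velocity; its velocity Hessian may degenerate, and the embedding is only topological. In the opposite direction, a turnpike which embeds in the two-sphere is a point or a simple closed curve. We determine which compact connected manifolds, other than nonorientable surfaces, are homeomorphic to turnpikes.

**Keywords:** good function, minimal set, Peano continuum, turnpike property.

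## 1. Introduction

Solutions of variational and optimal control problems on long intervals often stay near a set which depends neither on the interval nor on the endpoints. This set is called the turnpike. The phenomenon was discovered in mathematical economics and is now a standard tool in control theory. See McKenzie (1976), Trélat and Zuazua (2025) and the references therein.

We consider the problems
$$\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=y,\quad v(T)=z,\tag{P}$$
where $v:[0,T]\to R^n$ is absolutely continuous (a.c.). For nonconvex integrands, general turnpike theorems provide a compact turnpike but do not describe it. Our purpose is to find out what this set can be.

We use the setting of Zaslavski (1996, 2008). Write $|\cdot|$ for the Euclidean norm, $d(x,D)$ for the distance from a point to a set, and $\operatorname{dist}$ for the Hausdorff distance. Given $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ tending to infinity, let $\mathcal A$ consist of the continuous functions $f:R^n\times R^n\to R$ such that:

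- A(i) $f$ is convex in its second argument;
- A(ii) $f(x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$;
- A(iii) for all $M,\epsilon>0$ there are $N,\delta>0$ such that $|f(x_1,u_1)-f(x_2,u_2)|\le\epsilon\max_i f(x_i,u_i)$ whenever $|x_i|\le M$, $|u_i|\ge N$ and $|x_1-x_2|,|u_1-u_2|\le\delta$.

We call $f$ *admissible* if it belongs to $\mathcal A$ for some $a$ and $\psi$. Let $I^f(S,T,v)$ be the integral of $f(v,v')$ over $[S,T]$. Let $U^f(S,T,y,z)$ be its infimum subject to $v(S)=y$, $v(T)=z$.

The integrand $f$ has the *strong turnpike property* (STP) with a nonempty compact turnpike $D$ if for all $\epsilon,K>0$ there are $\delta>0$ and $l_0>l>0$ with the following property. If $T\ge2l_0$ and
$$|v(0)|,|v(T)|\le K,\qquad I^f(0,T,v)\le U^f(0,T,v(0),v(T))+\delta,\tag{1}$$
then
$$\operatorname{dist}(D,v([\tau,\tau+l]))\le\epsilon\tag{2}$$
for $\tau\in[l_0,T-l_0]$. In addition, (2) holds for $\tau\in[0,T-l_0]$ if $d(v(0),D)\le\delta$, and for $\tau\in[l_0,T-l]$ if $d(v(T),D)\le\delta$. We call a set *a turnpike* if it arises in this way from an admissible integrand.

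Let $\mu(f)$ be the infimum of $\liminf_{T\to\infty}T^{-1}I^f(0,T,v)$ over a.c. functions $v:[0,\infty)\to R^n$. Such a function is *good* if $I^f(0,T,v)-\mu(f)T$ is bounded. The integrand has the *asymptotic turnpike property* (ATP) if all good functions have the same set $H(f)$ of limit points at infinity.

Zaslavski (1996) proved that (ATP) is generic in $\mathcal A$. Zaslavski (2008) proved that (STP) implies (ATP) with $H(f)=D$. He also showed there that (STP) is equivalent to its version for exact minimizers and that its conclusion is stable under small perturbations of $f$.

The familiar turnpikes are simple. Strictly convex problems lead to a point. Periodic turnpikes go back to Samuelson (1976), and for planar problems stationary and periodic motions suffice (Artstein and Bright, 2010). For Tonelli Lagrangians on closed manifolds, a $C^2$-generic potential makes the Aubry set an equilibrium or a periodic orbit (Du, Su and Thieullen, 2026).

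More complicated examples come from the Lagrangians $|u-X(x)|^2$ of Mañé (1992). They turn minimal sets of smooth flows, such as those of Fathi and Herman (1977), into turnpikes. Conversely, if $f\in C^2$ and $f_{uu}$ is positive definite, then the turnpike carries a minimal flow, by the graph property of Mather (1991); see the end of Section 7. In that case it cannot be a cube or an even-dimensional sphere of positive dimension.

We show that this rigidity disappears in $\mathcal A$, even for smooth integrands which are strictly convex in the velocity.

Let $X:R^n\to R^n$ be bounded and continuous, and let $D\subset R^n$ be compact. A *trajectory of $X$ in $D$* is a solution $w:R\to D$ of $w'=X(w)$. Uniqueness of solutions is not assumed. We say that $D$ is *$X$-minimal* if such trajectories exist and each of them is dense in $D$. We call $X$ a *unit field* if $|X|\equiv1$.

A *Peano continuum* is a nonempty compact, connected, locally connected metric space. It has the *disjoint arcs property* (DAP) if any two paths in it can be uniformly approximated by paths with disjoint images. Dimension means covering dimension. Our main result is the following.

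**THEOREM 1** *Let $P$ be a Peano continuum of finite dimension $m$ with (DAP), and let $n\ge2m+1$. Then there are a set $D\subset R^n$ homeomorphic to $P$ and a unit field $X$ such that $D$ is $X$-minimal. The integrand*
$$|u-X(x)|^2+d(x,D)^2\tag{3}$$
*has (STP) with the turnpike $D$. So does some admissible integrand $f\in C^\infty(R^{2n})$ which is strictly convex in $u$.*

By general position, (DAP) holds for manifolds of dimension at least three, with or without boundary. It also holds for $P\times[0,1]^3$, where $P$ is any Peano continuum. Hence a turnpike can be a topological cube, and it can have the homotopy type of any finite connected complex. The $m$-dimensional Menger compactum, $m\ge1$, has (DAP) (Bestvina, 1988) and does not embed in $R^{2m}$. Thus the bound $2m+1$ cannot be lowered in general.

The set $\epsilon D$ is minimal for the field $\epsilon X(x/\epsilon)$, and the corresponding integrands (3) tend to $|x|^2+|u|^2$ as $\epsilon\to0$. So all these topological types occur arbitrarily close to the simplest convex problem.

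The next result shows that (DAP) cannot be omitted. It is a theorem of Poincaré–Bendixson type in which $n$ is arbitrary and only the turnpike is assumed planar.

**THEOREM 2** *Let $f\in\mathcal A$ have (ATP), and let $H(f)$ be homeomorphic to a subset of the sphere $S^2$. Then $H(f)$ is a point or a simple closed curve.*

**THEOREM 3** *Let $P$ be a compact connected manifold, with or without boundary, which is not a nonorientable surface. Then $P$ is homeomorphic to a turnpike if and only if it is neither an arc nor a surface of genus zero. In the affirmative case the integrand can be taken $C^\infty$ and strictly convex in $u$.*

Nonorientable surfaces are not treated here. The solutions in Theorem 1 are allowed to branch, so the theorem makes no claim about minimal flows.

The embedding in Theorem 1 is a limit of maps whose images lie near finite complexes. At each step we orient the edges of a fine nerve of $P$ so that they are almost parallel to the current field and every directed cycle visits a prescribed small ball. We then modify the map so that closed trajectories in the complex lift approximately to $P$. The lifting error can be chosen after the complex and its field are fixed, and this allows the step to be repeated.

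The general scheme of approximation by periodic motions recalls Anosov and Katok (1970). The modification along thin tunnels adapts an idea from the theory of monotone mappings; see Wilson (1973), Walsh (1975), Bestvina (1988) and Bryant, Ferry and Mio (2013). We prove the version that we need.

## 2. Auxiliary results

We use the following known results.

**PROPOSITION 1** (Zaslavski, 1998, Proposition 2.5). *Let $f\in\mathcal A$. A sequence of a.c. functions $v_i:[S,T]\to R^n$ with $I^f(S,T,v_i)$ bounded has a subsequence converging uniformly to an a.c. function $v$ with $I^f(S,T,v)\le\liminf I^f(S,T,v_i)$.*

**PROPOSITION 2** (Zaslavski, 1996; see also Zaslavski, 2008, Sections 1 and 2). *Let $f\in\mathcal A$. Good functions exist and are bounded. There is a continuous function $\pi^f:R^n\to R$ such that every a.c. function $v:[S,T]\to R^n$ satisfies*
$$\Lambda^f(S,T,v):=I^f(S,T,v)-(T-S)\mu(f)-\pi^f(v(S))+\pi^f(v(T))\ge0.$$

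The *carrier* of a point of a simplicial complex is the smallest closed simplex containing it.

**PROPOSITION 3** *Let $Y$ be a compact metric space with $\dim Y\le k$.*

*(a) A continuous map from a closed subset of $Y$ into $S^j$, $j\ge k$, extends over $Y$.*

*(b) For each $\delta>0$, $Y$ has a finite open cover by sets of diameter less than $\delta$ which is the union of $k+1$ families of pairwise disjoint sets.*

*(c) For each continuous map $g$ of $Y$ into a finite complex there is a continuous map $\tilde g$ into the $k$-skeleton such that $\tilde g(y)$ lies in the carrier of $g(y)$, and $\tilde g(y)=g(y)$ whenever $g(y)$ lies in the $k$-skeleton.*

For (a) see Hurewicz and Wallman (1941, Chapter VI), and for (b) see Ostrand (1965). To obtain (c), apply (a) to the preimages of the simplices of dimension greater than $k$, in decreasing order of dimension.

From now until the end of Section 6, $P$, $m$ and $n$ are as in Theorem 1. Note that $m\ge1$. By Bing (1949) and Moise (1949), $P$ has a compatible geodesic metric $\rho$. Its balls are path connected, and so are its connected open sets.

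Call a compact set $A\subset P$ *thin* if $V\setminus A$ is nonempty and connected for each nonempty connected open set $V$. The next lemma is a standard consequence of (DAP).

**LEMMA 1** *Every continuous map of a finite graph $G$, not necessarily connected, into $P$ is a uniform limit of embeddings whose images are thin and miss a prescribed thin set.*

*Proof.* If $A$ is thin, the maps missing $A$ form an open dense subset of $C(G,P)$. Indeed, subdivide $G$ so that each edge is mapped into a small open ball. Move the vertices off $A$ and rejoin them inside these balls with $A$ removed.

Conversely, suppose that the paths missing a compact set $A$ are dense. Then $A$ is nowhere dense. If $V$ is open and connected and $x,y\in V\setminus A$, approximate a path from $x$ to $y$ in $V$ by one missing $A$, and join its ends to $x,y$ by short geodesics. Thus $A$ is thin.

Fix a dense sequence of paths $\omega_i$. By (DAP), the paths which miss some path within $1/j$ of $\omega_i$ form an open dense set. By Baire's theorem, paths with thin images are dense. Choose a countable dense family of them. A generic map of $G$ misses all of them, so its image is thin.

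Finally, let $G_1,G_2$ be disjoint subgraphs of a subdivision of $G$. Start from a map with thin image and apply the first paragraph near $G_2$ only. This shows that the maps under which $G_1,G_2$ have disjoint images form an open dense set. Countably many such pairs separate points, and Baire's theorem completes the proof. ∎

## 3. An auxiliary result for Theorems 1 and 3

**PROPOSITION 4** *Let $X$ be bounded and continuous, and let $D$ be $X$-minimal. Then the integrand (3), and also some admissible $C^\infty$ integrand which is strictly convex in $u$, have (STP) with the turnpike $D$.*

*Proof.* We first construct the smooth integrand. Let $\vartheta$ be a smooth convex function with $\vartheta=0$ on $(-\infty,0]$, $\vartheta'>0$ on $(0,\infty)$ and $\vartheta'=1$ on $[1,\infty)$. Enumerate the pairs of open balls $O_j$, $B(b_j,r_j)$ with rational centers and radii such that $X(O_j)\subset B(b_j,r_j)$.

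Let $\phi_j\ge0$ be smooth and positive exactly on $O_j$. Let $V\ge0$ be smooth, vanish exactly on $D$, and equal $|x|^2$ for large $|x|$. Put
$$f(x,u)=V(x)+\vartheta(|u|^2-\sup|X|^2)+\sum_{j\ge1}c_j\phi_j(x)\vartheta(|u-b_j|^2-r_j^2).$$
Here $c_j>0$ is so small that the $j$th term and its derivatives up to order $j$ are bounded by $2^{-j}(1+|u|^2)$. Then $f$ is smooth and convex in $u$. If $u\ne X(x)$, some term of the series is positive and has a positive definite Hessian in $u$. Hence $f(x,\cdot)$ is strictly convex.

Both this integrand and (3) satisfy A(ii) with $\psi(t)=t/2$ and large $a$. They also satisfy A(iii). Indeed, for bounded $x$ the gradient of the former is $O(1+|u|^2)$, and the differences in A(iii) for the latter are $O(1+|u|)$.

Let $f$ now be either integrand. Then $f\ge0$, $f_u$ is continuous, and
$$f(x,u)=0\iff x\in D\text{ and }u=X(x).\tag{4}$$
We establish two properties.

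(P1) For each $\epsilon>0$ there are $l,\delta_0>0$ such that $I^f(0,l,v)\le\delta_0$ implies $\operatorname{dist}(D,v([0,l]))\le\epsilon$.

There is $l$ such that every solution $[0,l]\to D$ of $w'=X(w)$ is $\epsilon/2$-dense in $D$. Otherwise we could center longer and longer solutions at time zero and obtain in the limit a trajectory which is not dense. Now $\delta_0$ exists by Proposition 1 and (4).

(P2) For each $\delta_1>0$ there are $r>0$ and $T_0\ge2$ such that $U^f(0,T,y,z)\le\delta_1$ if $T\ge T_0$ and $d(y,D),d(z,D)\le r$.

Fix a trajectory $w$ in $D$, and take $l'$ from (P1) for $\epsilon=r$. Choose $t_0$ and $t_1\in[t_0+T,t_0+T+l']$ with $|w(t_0)-y|,|w(t_1)-z|\le2r$. Put $\theta=(t_1-t_0)/T$ and
$$v(t)=w(t_0+\theta t)+(1-t)_+(y-w(t_0))+(t-T+1)_+(z-w(t_1)).$$
Since $f$ and $f_u$ vanish on the compact set (4), we have $f(x,\theta X(x))=o(\theta-1)$ uniformly on $D$. The cost of $v$ on $[1,T-1]$ is therefore at most $T\,o(l'/T)$, which tends to zero. On the two remaining unit intervals $(v,v')$ is within $O(r+l'/T)$ of the set (4). Choosing first $r$ and then $T_0$ proves (P2).

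Let $\epsilon,K>0$. Take $l,\delta_0$ from (P1) and $r,T_0$ from (P2) with $\delta_1=\delta_0/2$. Put $\delta=\min\{1,r,\delta_0/2\}$.

Joining the endpoints to $w$ shows that the functions satisfying (1) with $T\ge2$ have uniformly bounded cost. Also, $f$ has a positive lower bound where $d(x,D)\ge r$. Hence there is $N$ such that each of these functions comes within $r$ of $D$ in every interval of length $N$.

Set $l_0=N+T_0+l$, and let $T\ge2l_0$ and $v$ satisfy (1). Choose $s_1\in[0,N]$ and $s_2\in[T-N,T]$ with $d(v(s_i),D)\le r$, taking $s_1=0$ or $s_2=T$ whenever possible. By (1) and (P2),
$$I^f(s_1,s_2,v)\le U^f(s_1,s_2,v(s_1),v(s_2))+\delta\le\delta_0.$$
By (P1), inequality (2) holds for all $\tau\in[s_1,s_2-l]$. Proposition 4 is proved. ∎

## 4. Auxiliary results for Theorem 1

A *loop* is a continuous map defined on a circle $R/T\mathbb Z$.

**LEMMA 2** *Let $Z\subset R^n$ be a homeomorphic image of a finite complex whose simplices have images of diameter less than $\eta$, and let $\Gamma\subset Z$ be the 1-skeleton. Let $\lambda:\Gamma\to P$ be an embedding with thin image, and let $p:P\to Z$ be continuous with $p\lambda=\mathrm{id}$. Assume that $\lambda(\Gamma)$ is $\kappa$-dense in $P$, and that $\rho(x,y)\le\kappa$ whenever $p(x),p(y)$ lie in a common simplex.*

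*Then there is a continuous map $e:P\to R^n$ with the following properties.*

*(a) For each $x\in P$ there is $y\in P$ with $\rho(x,y)\le5\kappa$ and $|e(x)-p(y)|\le3\eta$.*

*(b) For each finite set $F\subset P$ there is a finite set $F'\subset Z$ such that, for every loop $\sigma$ in $Z$ passing through all points of $F'$, some loop $\gamma$ in $P$ passes through all points of $F$ and satisfies $|e\gamma-\sigma|\le12\eta$.*

*Proof.* We construct $e$ so that (a) holds, $e=p$ on $\lambda(\Gamma)$, and

(P3) every point of $P$ is joined to $\lambda(\Gamma)$ by a path whose image under $e$ has diameter at most $10\eta$.

This implies (b). Let $\lambda(F')$ consist of the ends of these paths for the points of $F$. By Proposition 3(c), $\sigma$ is within $\eta$ of a loop $\beta$ in $\Gamma$ through $F'$. Follow $\lambda\beta$, and run along the paths of (P3) and back during sufficiently short time intervals.

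*Step 1. Arcs along which $p$ retraces itself.* Choose $\iota\in(0,\kappa)$ so that $\rho(x,y)\le12\iota$ implies $|p(x)-p(y)|<\eta$. Let $\{x_i\}$ be a finite $\iota$-dense set. Let $\omega_i:[0,1]\to P$ be a path of length at most $\kappa$ from $\lambda(\Gamma)$ to $x_i$.

By Proposition 3(c) there is a path $\beta_i$ in $\Gamma$ such that $\beta_i(t)$ lies in the carrier of $p\omega_i(t)$ and $\beta_i(0)=p\omega_i(0)$. Define
$$\alpha_i^0(t)=\omega_i(-t)\quad(-1\le t\le0),\qquad \alpha_i^0(t)=\lambda\beta_i(t)\quad(0\le t\le1).$$
This path has diameter at most $3\kappa$, and $|p\alpha_i^0(t)-\beta_i(|t|)|<\eta$. By Lemma 1 there are embeddings $\alpha_i$ within $\iota$ of $\alpha_i^0$, with disjoint images, whose union $A$ is thin and misses $\lambda(\Gamma)$.

Choose an integer $k$ so large that, on intervals of length $5/k$, each $\beta_i$ oscillates by less than $\eta$ and each $\alpha_i$ by less than $\iota$. For $|j|\le k$ let $J_{ij}$ be the image under $\alpha_i$ of $\{t\in[-1,1]:|t-j/k|\le1/(2k)\}$. Put $\Delta(x)=\rho(x,A)$. Choose a continuous function $s:P\to[-1,1]$ with $s(\alpha_i(t))=t$.

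Take $r_0\in(0,\iota)$ so small that the open $r_0$-neighborhoods $N_i$ of the arcs $\alpha_i$ are disjoint and miss $\lambda(\Gamma)$, and that $\rho(x,y)<r_0$ implies $|s(x)-s(y)|<1/(2k)$. Then
$$|p(x)-\beta_i(|s(x)|)|<3\eta,\qquad x\in N_i.\tag{5}$$

*Step 2. Layers around the arcs.* Choose successively $r_0>r_1>\dots>r_{k+6}>0$ so that the following conditions hold.

(R1) For each endpoint $z$ of an arc $J_{ij}$ and $1\le l\le k+4$, there is $x$ with $\rho(x,z)\le r_l$ and $\Delta(x)\ge r_{l+1}$.

(R2) For $1\le l\le k+3$, any two points of
$$C_{ij}^l=\{x:\rho(x,J_{ij})\le r_l,\ \Delta(x)\ge r_{l+2}\}$$
are joined by a path in $\{x:\rho(x,J_{ij})<r_{l-1},\ \Delta(x)\ge r_{l+3}\}$.

(R3) Any two points of $\{\Delta\ge r_3\}$ at distance at most $4\iota$ are joined by a path of diameter at most $12\iota$ in $\{\Delta\ge r_4\}$.

Each condition holds once its radius of highest index is small enough. For (R1) this is because $A$ is nowhere dense. For the others, note that if $V$ is open and connected, then each compact subset of $V\setminus A$ lies in a compact path connected subset of $V\setminus A$. Apply this to the $r_{l-1}$-neighborhood of $J_{ij}$ for (R2), and to the balls $B(x_i,6\iota)$ for (R3).

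Put also $C_{ij}^{k+4}=\{x:\rho(x,J_{ij})\le r_{k+4}\}$. This set is path connected. The cells $C_{ij}^l$, $1\le l\le k+4$, cover $\{\Delta\le r_1\}$. By (R1) they are nonempty, and two cells meet if they differ only by a unit change of $j$ or of $l$.

*Step 3. The map.* Let $h:P\to[0,1]$ be a continuous nonincreasing function of $\Delta$, equal to $l/k$ where $\Delta=r_{l+4}$, $0\le l\le k$. Define
$$e=p+\beta_i(\max\{|s|,h\})-\beta_i(|s|)\quad\text{on }N_i,$$
and $e=p$ elsewhere. This map is continuous and equals $p$ on $\{\Delta\ge r_4\}$. By (5), property (a) holds with $y=\lambda\beta_i(\max\{|s(x)|,h(x)\})$ for $x\in N_i$, and with $y=x$ otherwise.

Put $q(j,l)=\min\{k,\max\{|j|,l\}\}$. Any two points of $C_{ij}^l$ are joined by a path on which $|s-j/k|\le1/k$ and $|h-\min\{l,k\}/k|\le5/k$. On this path, by (5),
$$|e-\beta_i(q(j,l)/k)|<4\eta.$$

We can pass from $(j,l)$ to $(q,1)$, where $q=q(j,l)$, by unit steps which preserve $q$. First raise $l$ to $q$ if $l<q$, then move $j$ to $q$, and then lower $l$ to $1$. Thus each point of $C_{ij}^l$ is joined to $C_{iq}^1$ by a path on which $e$ oscillates by at most $8\eta$.

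The points of $C_{iq}^1$ are within $3\iota$ of $\lambda\beta_i(q/k)$. By (R3) they are joined to this point by paths on which $e=p$ oscillates by less than $\eta$.

Finally, a point with $\Delta\ge r_1$ is within $4\iota$ of a point of some cell $C_{i,-k}^1$, and (R3) applies again. This proves (P3) and Lemma 2. ∎

Covers below are indexed families, and their members are identified with the vertices of the nerve.

**LEMMA 3** *Let $K$ be the $m$-skeleton of the nerve of a finite cover of $P$ by nonempty connected open sets of diameter less than $\delta$. Let $\Gamma$ be the 1-skeleton of a subdivision of $K$. Then there are an embedding $\lambda:\Gamma\to P$ with thin $\delta$-dense image and a continuous map $p:P\to|K|$ such that $p\lambda=\mathrm{id}$ and*
$$\rho(x,W)\le\delta\quad\text{for each vertex }W\text{ of the carrier of }p(x)\text{ in }K.\tag{6}$$

*Proof.* Let $S(x)$ be the simplex of the nerve spanned by the sets containing $x$. A partition of unity gives a continuous map $p_0$ into the nerve with $p_0(x)\in S(x)$.

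For each vertex $\xi$ of $\Gamma$ choose a vertex $W_\xi$ of its carrier in $K$ and a point $\lambda(\xi)\in W_\xi$. Put $g(\xi)=W_\xi$. If $\xi\xi'$ is an edge of $\Gamma$, then $W_\xi\cap W_{\xi'}\ne\emptyset$. Extend $\lambda$ and $g$ over this edge as follows.

- On the first third, $g=W_\xi$ and $\lambda$ moves inside $W_\xi$ to a point of the intersection.
- On the second third, $\lambda$ is constant and $g$ moves linearly to $W_{\xi'}$.
- On the last third, $g=W_{\xi'}$ and $\lambda$ moves inside $W_{\xi'}$ to $\lambda(\xi')$.

Then $g(\zeta)$ lies in the carrier of $\zeta$ for all $\zeta\in\Gamma$. Moreover, for each $W$, the closure of the set where the $W$-coordinate of $g$ is positive is mapped by $\lambda$ into $W$. This condition is open, so by Lemma 1 we may assume that $\lambda$ is an embedding with thin image. The image meets every $W$.

Since a finite graph is an absolute neighborhood retract, $\lambda^{-1}$ extends to a map $\pi:O\to\Gamma$ on a neighborhood $O$ of $\lambda(\Gamma)$. Shrink $O$ so that $g\pi(x)\in S(x)$ on $O$. Let $\chi:P\to[0,2]$ be continuous, supported in $O$, and equal to $2$ on $\lambda(\Gamma)$. Put
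$$p_1=\begin{cases}(1-\chi)p_0+\chi\, g\pi,&\chi\le1,\\(2-\chi)\,g\pi+(\chi-1)\pi,&\chi\ge1.\end{cases}$$
The first expression lies in $S(x)$ and the second in the carrier of $\pi(x)$. Each of these simplices has a vertex containing $x$. Hence $p_1$ satisfies (6) in the full nerve, and $p_1\lambda=\mathrm{id}$. Proposition 3(c) gives the required map $p$. ∎

The next lemma starts from a classical vector field on an ordered complex (compare Halperin and Toledo, 1972). We create cusps at the vertices to make its direction continuous.

**LEMMA 4** *There are absolute constants $\epsilon_*,C>0$ with the following property. Let $X$ be a unit field and $0<\epsilon<\epsilon_*$. Let $K$ be a finite geometric complex in $R^n$ of positive dimension whose edges are oriented and form a strongly connected directed graph on its vertices. Assume that*
$$\left|\frac{w-v}{|w-v|}-X(x)\right|<\epsilon\tag{7}$$
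*whenever $v\to w$ is an edge of a simplex containing $x$.*

*Then there are a homeomorphism $\Psi$ of $R^n$ fixing the vertices, with $|\Psi-\mathrm{id}|\le\epsilon$, and a unit field $\hat X$ with $|\hat X-X|\le C\epsilon$, such that for $Z=\Psi(|K|)$:*

*(a) every trajectory of $\hat X$ in $Z$ visits the vertices of an infinite directed walk;*

*(b) every finite subset of $Z$ lies on a periodic trajectory of $\hat X$ in $Z$.*

*Proof.* By (7), on each simplex some linear functional increases along all oriented edges. So the orientation linearly orders the vertices of each simplex. With barycentric coordinates $b_v$, put
$$V(x)=\sum_{v\to w}b_v(x)b_w(x)(w-v).$$
This field is Lipschitz on $|K|$ and vanishes only at the vertices. Elsewhere $Y=V/|V|$ satisfies $|Y-X|\le2\epsilon$. The equation $x'=V(x)$ has unique solutions and reads
$$b_v'=b_v\Big(\sum_{u\to v}b_u-\sum_{v\to w}b_w\Big).$$
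It preserves every open simplex. The coordinates of the last and first vertices of the simplex satisfy $b'=b(1-b)$ and $b'=-b(1-b)$, respectively. Thus each nonconstant orbit runs from the first vertex of its carrier to the last.

Take disjoint balls $B(v,r_0)$, $r_0\le\epsilon/2$, on each of which $X$ oscillates by less than $\epsilon$. Choose a $C^1$ function $c:(0,\infty)\to(0,1]$ such that
$$c(r)=1\ \ (r\ge r_0),\qquad c(0+)=0,\qquad 0\le rc'(r)\le\epsilon c(r).$$
In $B(v,r_0)$ write $x=v+tX(v)+y$ with $y\perp X(v)$, put $r=|x-v|$, and define
$$\Psi(x)=v+tX(v)+c(r)y,\qquad\Psi(v)=v.$$
Outside the balls put $\Psi=\mathrm{id}$. For fixed $t$, the number $c(r)|y|$ increases strictly with $|y|$. Hence $\Psi$ is a homeomorphism preserving each ball, and it is a $C^1$ diffeomorphism off the vertices.

In $B(v,r_0)$ the component of $D\Psi\,Y$ along $X(v)$ is at least $1-3\epsilon$. The orthogonal component has norm at most $3\epsilon c(r)+rc'(r)\le4\epsilon c(r)$. Therefore the formulas
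$$\hat X(\Psi(x))=\frac{D\Psi(x)Y(x)}{|D\Psi(x)Y(x)|},\qquad \hat X(v)=X(v)$$
define a continuous field on $Z$ with $\hat X-X=O(\epsilon)$. Extend $\hat X-X$ to $R^n$ with the same bound, add $X$ and normalize.

Along the image of an orbit of $V$, the field $\hat X$ is within $O(\epsilon)$ of a fixed unit vector. So this image is an arc of finite length from a vertex $v$ to a vertex $w$, where $v\to w$.

A trajectory of $\hat X$ in $Z$ is at a vertex only at isolated times. Between these times its preimage under $\Psi$ is a reparametrized orbit of $V$, by uniqueness. This proves (a).

Conversely, these arcs cover $Z$ and include all edges. Any concatenation of them, traversed at unit speed, solves $x'=\hat X(x)$. Strong connectivity gives (b). ∎

## 5. The main lemma for Theorem 1

Let $e:P\to R^n$ be continuous and let $X$ be a unit field. We say that $(e,X)$ has *property $Q(\eta)$* if for each finite set $F\subset P$ there are a loop $\gamma$ in $P$ through all points of $F$ and a Lipschitz loop $\sigma$ in $R^n$, with the same period, such that
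$$|e\gamma-\sigma|<\eta,\qquad |\sigma'-X(\sigma)|\le\eta\ \text{ a.e.}\tag{8}$$

**LEMMA 5** *For each unit field $X$ and each $\epsilon>0$ there is $\eta>0$ with the following property. Let $(e,X)$ have $Q(\eta)$, let $|e|\le4$, and let $x_*\in P$ and $\delta>0$. Then there are a unit field $\hat X$ with $|\hat X-X|\le\epsilon$, a compact set $Z$ and a number $\theta>0$ such that:*

*(a) every trajectory of $\hat X$ in $Z$ meets the open ball $B(e(x_*),\epsilon)$;*

*(b) for every $\hat\eta>0$ there is a continuous map $\hat e:P\to R^n$ such that $(\hat e,\hat X)$ has $Q(\hat\eta)$ and, for all $x,y\in P$,*
$$|\hat e(x)-e(x)|\le\epsilon,\qquad d(\hat e(x),Z)\le\hat\eta,\qquad |\hat e(x)-\hat e(y)|\le\theta\ \Rightarrow\ \rho(x,y)\le\delta.$$

*Proof.* Constants in $O(\cdot)$ depend only on $m$. It suffices to treat small $\epsilon$ and to obtain the conclusions with $O(\epsilon)$ in place of $\epsilon$.

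Put $M=m+2$. Choose $\ell\in(0,\epsilon/(10M))$ so that $|X(z)-X(z')|<\epsilon$ whenever $|z|,|z'|\le6$ and $|z-z'|\le20M\ell$. Set $\eta=\epsilon\ell$.

Let $e,x_*,\delta$ be given, and put $z_*=e(x_*)$. Choose $\delta_1\in(0,\delta/55)$ so that $e$ oscillates by less than $\eta$ on sets of diameter at most $30\delta_1$. We construct a cover of $P$ and assign to each member $W$ a point $z_W\in R^n$ and an offset $t_W\in R$.

*Step 1. Base sets.* Apply Proposition 3(b), pass to components, and take a finite subcover. This gives a cover by connected open sets of diameter less than $\delta_1$, colored by $1,\dots,m+1$, in which sets of the same color are disjoint. We call them *base sets*.

For a base set $W$ of color $i$ choose $x_W\in W$. Put $t_W=i\ell$ if $\langle e(x_W)-z_*,X(z_*)\rangle\ge0$, and $t_W=-i\ell$ otherwise. Set
$$z_W=e(x_W)+t_WX(e(x_W)).$$

*Step 2. A closed chain.* Take loops $\gamma,\sigma$ satisfying (8) such that $\gamma(0)=x_*$ and $\gamma$ passes through every $x_W$. Then $|\sigma(0)-z_*|<\eta$ and
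$$\sigma(s+t)=\sigma(s)+tX(\sigma(s))+O(\epsilon|t|),\qquad |t|\le3M\ell.\tag{9}$$

Put $L=(M+1/2)\ell$. Replace the period by a multiple $T$ so large that $\gamma$ visits every base set during each of the intervals $(L,T/2)$ and $(T/2,T-L)$. By Lemma 1 we may perturb $\gamma$ to an embedding of $R/T\mathbb Z$, keeping this property and (8). Define
$$\tau(s)=\begin{cases}\ell s/(2L),&-L\le s\le L,\\ s-M\ell,&L<s<T/2,\\ s+M\ell,&T/2\le s\le T-L.\end{cases}$$
This function increases strictly and has one jump, of size $2M\ell$. It satisfies $\tau(T-L)=\tau(-L)+T$.

Take a fine partition $-L=s_0<\dots<s_q=T-L$ with steps less than $\ell$. Choose it so that every base set contains a point $\gamma(s_j)$ with $s_j\in(L,T/2)$ and one with $s_j\in(T/2,T-L)$. For $0\le j<q$ let $C_j$ be a connected open neighborhood of $\gamma([s_j,s_{j+1}])$ of diameter less than $\delta_1$. Take these neighborhoods so small that only cyclically consecutive ones meet. Put
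$$z_{C_j}=\sigma(\tau(s_j)),\qquad t_{C_j}=\tau(s_j)-s_j.$$
Call $C_j$ a *gate* if $s_j\le L$, *low* if $L<s_j<T/2$, and *high* otherwise. Low sets have offset $-M\ell$ and high sets have offset $M\ell$.

Our cover consists of the base sets and the sets $C_j$. By (8) and (9), every member $W$ satisfies
$$z_W=e(x)+t_WX(e(x))+O(\epsilon\ell),\qquad x\in W.\tag{10}$$

*Step 3. Orientation of the nerve.* Orient the edges of the chain cyclically by $C_j\to C_{j+1}$. We claim that the offsets at the two ends of every other edge differ by at least $\ell/2$.

Two base sets which meet have different colors, so the claim holds for them. It also holds for a base set and a low or high set, since base offsets lie in $[-(M-1)\ell,(M-1)\ell]$.

Suppose that a base set $W$ meets a gate $C_j$. By (8) and (9),
$$\langle e(x_W)-z_*,X(z_*)\rangle=s_j+O(\epsilon\ell),\qquad t_{C_j}=-\Big(1-\frac{\ell}{2L}\Big)s_j.$$
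If $t_W>0$, then $t_W\ge\ell$ and $t_{C_j}\le O(\epsilon\ell)$. If $t_W<0$, then $t_W\le-\ell$ and $t_{C_j}\ge-O(\epsilon\ell)$. The claim follows.

Orient all these edges towards the larger offset. By (10), the points $z_W$ with $x\in W$ lie within $3M\ell$ of $e(x)$. Using (9) for the edges of the chain and (10) for the others, we obtain (7) with $O(\epsilon)$ in place of $\epsilon$.

Since $n\ge2m+1$, an arbitrarily small move puts the points $z_W$ in general position. It realizes the $m$-skeleton of the nerve as a geometric complex $K\subset R^n$ and preserves these estimates.

The directed graph is strongly connected. Indeed, the chain is a directed cycle, and each base set receives an edge from a low set and sends an edge to a high set.

After the gates are deleted, the graph has no directed cycle. To see this, list the low sets by index, then the base sets by offset, then the high sets by index. Every remaining edge goes forward in this list. Thus every infinite directed walk visits a gate, and the vertices of the gates lie within $2\ell<\epsilon$ of $z_*$.

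Lemma 4 now provides $\Psi$, $\hat X$ and $Z=\Psi(|K|)$, and (a) holds. Choose $\theta>0$ so that the images of disjoint simplices of $K$ are more than $2\theta$ apart.

*Step 4. The new map.* Given $\hat\eta$, let $0<\eta_1<\min\{\hat\eta,\theta,\epsilon\}/12$. Subdivide $K$ so that the images of the new simplices under $\Psi$ have diameter less than $\eta_1$. Take $\lambda,p$ from Lemma 3, applied with $\delta_1$. By (6),
$$\rho(x,y)\le5\delta_1\quad\text{if }p(x),p(y)\text{ lie in intersecting simplices of }K.\tag{11}$$
Apply Lemma 2 to $\Psi p$ and $\lambda\Psi^{-1}$, with $\eta_1$ and $\kappa=5\delta_1$. Call the resulting map $\hat e$.

Lemmas 2(b) and 4(b) give $Q(\hat\eta)$. By Lemma 2(a), for each $x$ there is $\bar x$ such that
$$\rho(x,\bar x)\le25\delta_1,\qquad|\hat e(x)-\Psi p(\bar x)|\le3\eta_1.$$
Hence $d(\hat e(x),Z)\le\hat\eta$. Together with (6), (10) and the choice of $\delta_1$, these inequalities give $|\hat e-e|=O(\epsilon)$.

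Finally, if $|\hat e(x)-\hat e(y)|\le\theta$, then $|\Psi p(\bar x)-\Psi p(\bar y)|<2\theta$. By (11), $\rho(x,y)\le55\delta_1<\delta$. Lemma 5 is proved. ∎

## 6. Proof of Theorem 1

We first find a unit field $X_0$ such that for every $\eta>0$ some map $e$ with $|e|\le2$ makes $(e,X_0)$ satisfy $Q(\eta)$.

Let $y\in\mathbb C$ denote the first two coordinates if $m=1$, and let $y\in\mathbb C^2$ denote the first four if $m\ge2$. Let $Z_0$ be the unit sphere of this subspace. Let $X_0$ be the normalization of the nowhere vanishing field $(iy,1-|y|^2,0,\dots,0)$.

Every finite subset of $Z_0$ lies on a loop $\sigma(t)=\exp(it)c(t)$ in $Z_0$ with $|\sigma'-X_0(\sigma)|\le\eta$. It suffices to take a slow loop $c$ in $Z_0$, with period in $2\pi\mathbb Z$, which visits the given points at times in $2\pi\mathbb Z$.

Triangulate $Z_0$ finely. By Lemma 1 its 1-skeleton $\Gamma$ has an embedding $\lambda$ into $P$ with thin image. The map $\lambda^{-1}$ extends to $p:P\to Z_0$. For $m=1$ this follows from Proposition 3(a). For $m\ge2$ it follows from Tietze's theorem, since $\Gamma$ omits a point of $S^3$. Lemma 2 with $\kappa=\operatorname{diam}P$ gives the required map.

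Fix a sequence $\{x_k\}_{k\ge0}\subset P$ all of whose tails are dense, and put $\epsilon_0=1/2$. Take $\eta_0$ from Lemma 5 for $X_0,\epsilon_0$, and take $e_0$ as above with $Q(\eta_0)$.

Suppose that $X_{k-1},\epsilon_{k-1},e_{k-1}$ have been chosen. Lemma 5 with $x_*=x_{k-1}$ and $\delta=2^{-k}$ gives $X_k,Z_k,\theta_k$. By part (a) of that lemma and the Arzelà–Ascoli theorem, there is a positive number
$$\epsilon_k\le\min\{\epsilon_{k-1}/2,\ \theta_k/4\}$$
with the following property.

(P4) Every $C^1$ function $w:R\to R^n$ satisfying $d(w(t),Z_k)\le3\epsilon_k$ and $|w'(t)-X_k(w(t))|\le2\epsilon_k$ for all $t$ meets $B(e_{k-1}(x_{k-1}),\epsilon_{k-1})$.

Next take $\eta_k\le\epsilon_k$ from Lemma 5 for $X_k,\epsilon_k$. Only now choose $e_k$, using part (b) of the preceding application of the lemma with $\hat\eta=\eta_k$. The pair $(e_k,X_k)$ has $Q(\eta_k)$ and $|e_k|\le3$, so the induction continues.

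The sequences converge uniformly to a continuous map $e$ and a unit field $X$, with
$$|e-e_k|\le2\epsilon_k,\qquad|X-X_k|\le2\epsilon_k.$$
If $e(x)=e(y)$, then $|e_k(x)-e_k(y)|\le\theta_k$, so $\rho(x,y)\le2^{-k}$ for all $k\ge1$. Thus $e$ is an embedding. Put $D=e(P)$.

The loops $\sigma$ provided by $Q(\eta_k)$, regarded as functions on $R$, have a subsequence converging locally uniformly to a trajectory of $X$ in $D$.

Any trajectory of $X$ in $D$ satisfies the hypotheses of (P4) for every $k\ge1$. It therefore passes within $3\epsilon_{k-1}$ of $e(x_{k-1})$ for every $k\ge1$, and so it is dense in $D$. Hence $D$ is $X$-minimal. The remaining assertions follow from Proposition 4. Theorem 1 is proved. ∎

## 7. Proof of Theorem 2

Put $H=H(f)$. Let $\mathcal K$ be the set of locally a.c. functions $v:R\to H$ with $\Lambda^f(S,T,v)=0$ for all $S<T$.

By Propositions 1 and 2, $\mathcal K$ is compact for locally uniform convergence. It is nonempty: for a good function $v$ the quantity $\Lambda^f(0,T,v)$ is bounded and nondecreasing, so a limit of translates of $v$ belongs to $\mathcal K$. The set $\mathcal K$ is invariant under time translations and under switching from one curve to another at a common point.

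Each $v\in\mathcal K$ is good on $[0,\infty)$, so its set of limit points is $H$. By compactness we obtain:

(P5) For each open set meeting $H$ there is $l$ such that every $v\in\mathcal K$ visits this set in every interval of length $l$.

Suppose that $v(s)=v(t)$ for some $v\in\mathcal K$ and $s<t$. The periodic extension of $v|_{[s,t]}$ belongs to $\mathcal K$, so $H=v([s,t])$. If $H$ is not a point, uniform continuity bounds from below the lengths of all subintervals of $[s,t]$ with equal end values. A shortest one parametrizes $H$ as a simple closed curve.

It remains to exclude the case in which all curves of $\mathcal K$ are injective. Regard $H$ as a subset of $S^2=R^2\cup\{\infty\}$. Fix $w\in\mathcal K$ and $t_k\to\infty$ with $w(t_k+\cdot)\to c\in\mathcal K$. By the Schoenflies theorem we may assume that $c(t)=(t,0)$ for $|t|\le3$. Put $\Pi=[-2,2]\times[-b,b]$. For small $b>0$ the following holds.

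(P6) Along an arc of a curve of $\mathcal K$ contained in $\Pi$, the first coordinate never decreases by $1$ or more.

Indeed, such arcs have bounded duration, by (P5) applied near $c(3)$. If (P6) failed as $b\to0$, some curve of $\mathcal K$ would go from $c(\alpha)$ to $c(\beta)$ with $\beta\le\alpha-1$. Switching from $c$ to this curve at $c(\alpha)$ would give a noninjective curve of $\mathcal K$.

A *crossing* is an arc of $w$ which goes from the open left side of $\Pi$ to the open right side and otherwise lies in the interior of $\Pi$. There is a crossing around each large $t_k$, and only finitely many occur in a bounded time interval. Crossings are disjoint, so they are ordered from bottom to top. Injectivity, (P5) and (P6) imply:

(P7) A point of $w$ which lies strictly between two crossings and has first coordinate in $[-1,1]$ belongs to a crossing between them.

Choose a crossing $A$ lying between two others, and a point $z\in A$ with first coordinate $0$. The curve $w$ returns arbitrarily close to $z$ at arbitrarily late times. By (P7), these returns lie on crossings $A_k$. Passing to a subsequence and reflecting if necessary, we may assume that all $A_k$ lie above $A$ and occur after it. For every crossing $B$ above $A$, all but finitely many $A_k$ lie between $A$ and $B$.

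Let $B$ be the first crossing after $A$ which lies above $A$ and not above $A_1$. Let $G$ be the open region between $A$ and $B$. Take a segment $J$ of the vertical axis joining $w(s)\in A$ to $w(t)\in B$, with interior in $G$. By (P7) and the choice of $B$, the arc $w((s,t))$ misses $J$. Hence $\Sigma=J\cup w([s,t])$ is a simple closed curve.

The segment $J$ cuts $G$ into two parts $G_-$ and $G_+$, adjacent to the left and right sides of $\Pi$, respectively. Near the interior of $J$ they lie in different components $\Omega_-$ and $\Omega_+$ of $S^2\setminus\Sigma$. Every crossing between $A$ and $B$ first reaches $J$ from $\Omega_-$ and last leaves it into $\Omega_+$.

After time $t$, the curve $w$ meets $\Sigma$ only during such crossings, and there are infinitely many of them. Between two consecutive ones it passes from $\Omega_+$ to $\Omega_-$ without meeting $\Sigma$. This contradiction proves Theorem 2. ∎

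**REMARK** The family $\mathcal K$ also explains the rigidity mentioned in the Introduction. Let $f\in\mathcal A\cap C^2$ have (ATP), with $f_{uu}$ positive definite. The curves of $\mathcal K$ are minimizers, so they are $C^2$ solutions of the Euler–Lagrange equation (Clarke and Vinter, 1985). Switching shows that two of them with the same value at time zero have the same velocity, and hence coincide. Thus $v\mapsto v(0)$ is a homeomorphism of $\mathcal K$ onto $H(f)$, and time translation defines a minimal flow on $H(f)$.

## 8. Proof of Theorem 3

An arc and a surface of genus zero embed in $S^2$. Since (STP) implies (ATP) with the same turnpike, Theorem 2 excludes them. A point and a circle are minimal for obvious fields, and dimensions at least three are covered by Theorem 1. By Proposition 4, it remains to realize each orientable surface of genus $g\ge1$ with $b\ge0$ boundary circles as an $X$-minimal set.

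Let $\omega$ be a constant field of irrational slope on the torus $\mathbb T^2$. For $g=1$ put $S=\mathbb T^2\times\{0\}$, with the field $(\omega,0)$.

For $g\ge2$ choose a smooth map $F:\mathbb T^2\to\mathbb C$ with exactly $2g-2$ zeros, all nondegenerate and on distinct orbits of $\omega$. Such a map is obtained from a nonzero constant by creating pairs of zeros of opposite indices. Put
$$S=\{(x,\zeta)\in\mathbb T^2\times\mathbb C:\ \zeta^2=|F(x)|^2F(x)\}.$$
This is a connected double cover branched at the zeros, hence a closed orientable surface of genus $g$. Off the branch points, $\omega$ lifts to
$$\Big(\omega,\ \frac{\partial_\omega(|F|^2F)}{2\zeta}\Big).$$
The second component is $O(|F|^{1/2})$, so this field extends continuously to $S$.

With the flat structure pulled back from the torus, $S$ is a translation surface with no saddle connection in the direction $\omega$. Therefore every infinite half-orbit avoiding the branch points is dense (Keane, 1975; Masur and Tabachnikov, 2002). A trajectory of our field passes through a branch point at most once, so it contains such a half-orbit. Thus all trajectories in $S$ are dense.

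Choose $b$ disjoint flow boxes $\{|t|<2,|y|<2\}$ away from the branch points, in which the field is a constant multiple of $\partial_t$. Let $S_0$ be the complement of the slits $\{|t|\le1,y=0\}$. Let $\chi\ge0$ be smooth and positive exactly on $(-1,1)$. Define $\phi$ on $S_0$ by $\phi=\chi(t)\chi(y)$ in the part $y>0$ of each box, and $\phi=0$ elsewhere.

The closure $D\subset S\times R$ of the graph of $\phi$ is the surface $S$ cut open along the slits. It has genus $g$ and $b$ boundary circles. The derivative of $\phi$ along the field extends continuously to $D$, so the field lifts to a continuous field on $D$.

Trajectories in $D$ exist, since some orbits avoid the slits. Each of them projects to a dense trajectory in $S$. It is therefore dense in the graph over $S_0$, and hence in $D$.

Finally, embed $\mathbb T^2$ smoothly in $R^3$, so that $D\subset R^6$. Extend the field to a bounded continuous field $X$ on $R^6$. Then $D$ is $X$-minimal. Theorem 3 is proved. ∎

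## References

ANOSOV, D.V. and KATOK, A.B. (1970) New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.* **23**.

ARTSTEIN, Z. and BRIGHT, I. (2010) Periodic optimization suffices for infinite horizon planar optimal control. *SIAM J. Control Optim.* **48**.

BESTVINA, M. (1988) Characterizing $k$-dimensional universal Menger compacta. *Mem. Amer. Math. Soc.* **71**, no. 380.

BING, R.H. (1949) Partitioning a set. *Bull. Amer. Math. Soc.* **55**.

BRYANT, J., FERRY, S. and MIO, W. (2013) $UV^k$-mappings on homology manifolds. *Algebr. Geom. Topol.* **13**.

CLARKE, F.H. and VINTER, R.B. (1985) Regularity properties of solutions to the basic problem in the calculus of variations. *Trans. Amer. Math. Soc.* **289**.

DU, J., SU, X. and THIEULLEN, P. (2026) $C^2$-generic periodicity and hyperbolicity of Aubry sets. arXiv:2612.20702.

FATHI, A. and HERMAN, M. (1977) Existence de difféomorphismes minimaux. *Astérisque* **49**.

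HALPERIN, S. and TOLEDO, D. (1972) Stiefel–Whitney homology classes. *Ann. of Math.* **96**.

HUREWICZ, W. and WALLMAN, H. (1941) *Dimension Theory*. Princeton University Press.

KEANE, M. (1975) Interval exchange transformations. *Math. Z.* **141**.

MAÑÉ, R. (1992) On the minimizing measures of Lagrangian dynamical systems. *Nonlinearity* **5**.

MASUR, H. and TABACHNIKOV, S. (2002) Rational billiards and flat structures. In: *Handbook of Dynamical Systems* **1A**. North-Holland.

MATHER, J.N. (1991) Action minimizing invariant measures for positive definite Lagrangian systems. *Math. Z.* **207**.

McKENZIE, L.W. (1976) Turnpike theory. *Econometrica* **44**.

MOISE, E.E. (1949) Grille decomposition and convexification theorems for compact metric locally connected continua. *Bull. Amer. Math. Soc.* **55**.

OSTRAND, P.A. (1965) Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* **71**.

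SAMUELSON, P.A. (1976) The periodic turnpike theorem. *Nonlinear Anal.* **1**.

TRÉLAT, E. and ZUAZUA, E. (2025) Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.

WALSH, J.J. (1975) Monotone and open mappings on manifolds. I. *Trans. Amer. Math. Soc.* **209**.

WILSON, D.C. (1973) Open mappings on manifolds and a counterexample to the Whyburn conjecture. *Duke Math. J.* **40**.

ZASLAVSKI, A.J. (1996) Dynamic properties of optimal solutions of variational problems. *Nonlinear Anal.* **27**.

ZASLAVSKI, A.J. (1998) Existence and uniform boundedness of optimal solutions of variational problems. *Abstr. Appl. Anal.* **3**.

ZASLAVSKI, A.J. (2008) Turnpike properties of approximate solutions of autonomous variational problems. *Control and Cybernetics* **37**.
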